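# One Differentially Private Synthetic Dataset for Gaussian Kernels of Every Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel guarantees for private synthetic data are usually proved for one bandwidth, fixed before the release. We show that this choice can be left to the analyst at almost no cost. For $n$ records in the grid $\{0,\dots,\Delta-1\}^d$ and $\epsilon\le1$, we release one weighted dataset whose kernel density is uniformly close to that of the input for all Gaussian kernels at once. The guarantee then holds for every normalized continuous radial kernel that is positive definite in all dimensions. The error is $\tilde O(\sqrt d+\log^*\Delta)/(\epsilon n)$ under $(\epsilon,\delta)$-differential privacy and $(O(d\log\Delta)+\tilde O(d))/(\epsilon n)$ under pure privacy. Here $\tilde O$ hides only powers of $\log(nd)$ and, when $\delta>0$, of $\log(1/\delta)$. For $\epsilon\le1/10$ and $\delta\le1/(100n^2)$, we prove lower bounds that match up to these factors.

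The main tool is a data dependent partition that reduces localized Lipschitz queries at all scales to queries at one scale. Given a private interior point solver, the densities can be released and evaluated in expected polynomial time. Converting them into a dataset takes time exponential in $d$.

## 1 Introduction

A synthetic dataset is published once and then used for analyses that its curator did not foresee. Kernel densities are a natural measure of its quality, but a kernel sees only one length scale. Data that is faithful at the scale of cities may be useless at the scale of streets. The right scale depends on the task, varies across space, and is normally tuned after the release.

Kreačić, Nouri, Potluru, Balch and Veloso [1] generate private synthetic data with KD-trees that refine space where the data is dense. They analyze a data independent grid for a fixed Gaussian kernel, and leave the utility of their data dependent algorithm open. The noise in that algorithm grows with the number of adaptive levels, and the number of bins is hard to control.

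We ask how much adaptive refinement can deliver: can one private dataset be accurate at every location and every scale? We answer this with a different data dependent algorithm, and determine the optimal error up to logarithmic factors that do not involve the number of scales.

### 1.1 Related work

**One kernel.** Hall et al. [2] release a kernel density by adding Gaussian process noise. Balog et al. [3] and Harder et al. [4] fit synthetic data to a noisy kernel mean. Wagner et al. [5] obtain error $O((\epsilon n)^{-1/2})$ per query under pure privacy, and faster algorithms appear in [6, 7]. Ding et al. [8] prove MMD rates for kernels of finite smoothness. These guarantees concern a given bandwidth. Composing them over the $\Theta(\log\Delta)$ octaves of the grid multiplies the error by a power of $\log\Delta$.

**General queries.** All bandwidths can be treated as one large workload. The worst-case optimal pure mechanisms [9, 10] then give error $O(d\log(nd\Delta)/\sqrt{\epsilon n})$.

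**Space partitioning.** Dwork et al. [11] release rectangle counts with an additive dependence on $\log\Delta$. Huang and Yi [12] release approximate range counts at all scales. Both bounds are exponential in $d$. On the line, thresholds can be released with a $\log^*$ dependence on the domain, and this is necessary [13, 14].

**Borrowed tools.** Private medians along a space filling curve and geometric privacy budgets appear in Cormode et al. [15]. Shifted Morton orders and ring decompositions come from nearest neighbor search [16, 17]. Our single scale mechanism uses random Fourier features [18] and implicit sampling [19]. Its pure privacy proof is a discrete form of Zou's input smoothing principle [10]. The main new step is the reduction of Section 3.2, in which each record is measured at only polylogarithmically many scales, however large $\Delta$ is.

### 1.2 Our contribution

Let $\lambda$ be the logarithmic factor defined in Section 2. It does not depend on $\Delta$. For grid data and $\epsilon\le1$, we prove the following.

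- One synthetic dataset approximates all Gaussian kernel densities, and all their mixtures over bandwidths, with uniform error
$$O\Big(\frac{\sqrt d\,\lambda^4+\lambda^2\log^*\Delta}{\epsilon n}\Big)\ \text{ if }\delta>0,\qquad O\Big(\frac{d\log\Delta+d\lambda^4}{\epsilon n}\Big)\ \text{ if }\delta=0\tag{1}$$
(Theorem 6).
- For any translation invariant family of localized Lipschitz queries, a mechanism for one scale yields a mechanism for all scales. The number of scales enters only through an additive term (Theorem 5).
- For $\epsilon\le1/10$ and $\delta\le1/(100n^2)$, the bounds (1), capped at 1, are optimal up to $O(\lambda^4)$ (Theorem 7). If $\delta=0$ and $\log\Delta\ge\lambda^4$, the bound is optimal up to a constant, and releasing all these kernels costs only a constant factor more than releasing the Gaussian kernel of bandwidth 1.

### 1.3 Background

#### 1.3.1 Kernel densities and RKHS distance

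We identify a weighted dataset with a probability measure, and write $\mathrm{KD}^K_P(y)=\int K(x,y)\,dP(x)$. For the Gaussian kernel $e^{-\|x-y\|^2/(2\sigma^2)}$ we write $\mathrm{KD}^\sigma_P$. Norms are Euclidean unless marked otherwise.

Let $\mathcal K$ consist of the kernels $\kappa(\|x-y\|)$, with $\kappa$ continuous and $\kappa(0)=1$, that are positive definite in every dimension. It contains the Gaussian, exponential, Matérn and rational quadratic kernels at every bandwidth. By Schoenberg's theorem [20], these are exactly the profiles $\kappa(r)=\int e^{-tr^2}d\nu(t)$ with $\nu$ a probability measure on $[0,\infty)$. Therefore
$$\mathrm{Err}(P,Q):=\sup_{K\in\mathcal K}\|\mathrm{KD}^K_P-\mathrm{KD}^K_Q\|_\infty=\sup_{\sigma>0}\|\mathrm{KD}^\sigma_P-\mathrm{KD}^\sigma_Q\|_\infty .$$
This also controls the maximum mean discrepancy of every $K\in\mathcal K$, since
$$\mathrm{MMD}_K(P,Q)^2=\int(\mathrm{KD}^K_P-\mathrm{KD}^K_Q)\,d(P-Q)\le2\,\mathrm{Err}(P,Q).$$

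#### 1.3.2 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in S]\le e^\epsilon\Pr[\mathcal M(P')\in S]+\delta$ for every event $S$ and all $P,P'$ that differ in one record. We use basic composition, post-processing, group privacy, and the Laplace and Gaussian mechanisms [21].

An *interior point* of a multiset in an ordered set $\mathcal U$ is any element between its minimum and maximum.

**Fact 1.** Let $\mathcal U$ be finite, $\beta_1\in(0,1/2]$ and $\delta_1\in[0,1/2]$. There is a number $A\ge1$ with the following property. For all $\epsilon_1\in(0,1]$ and $m\ge A/\epsilon_1$, some $(\epsilon_1,\delta_1)$-DP algorithm finds an interior point of $m$ elements with probability at least $1-\beta_1$. One can take
$$A=4\ln\frac{|\mathcal U|}{\beta_1}\ \text{ if }\delta_1=0,\qquad A=O\Big(\log^*|\mathcal U|\cdot\log^2\frac{\log^*|\mathcal U|}{\beta_1\delta_1}\Big)\ \text{ if }\delta_1>0.$$

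The first bound comes from the exponential mechanism with score $\min(\#\{x\le z\},\#\{x\ge z\})$. The second is due to Cohen et al. [14]. We shuffle the input of the solver, so its output law depends only on the multiset.

**Fact 2** ([13, Theorem 3.2]). A $(1/10,1/(50m^2))$-DP algorithm that finds an interior point of any $m$ elements of $\mathcal U$ with probability at least $3/4$ requires $m=\Omega(\log^*|\mathcal U|)$.

## 2 Problem formulation

The input is $P=(p_1,\dots,p_n)$, with $n\ge2$ records in the public grid $\mathcal X=\{0,\dots,\Delta-1\}^d$, where $\Delta=2^B$ and $B\ge1$. Fix $\epsilon\in(0,1]$, $\delta\in[0,1/2]$ and $\beta\in(0,1/2]$. We seek an $(\epsilon,\delta)$-DP weighted dataset $Q$ for which $\mathrm{Err}(P,Q)$ is small with probability $1-\beta$. Put
$$\lambda=\ln\frac{nd}{\beta}\ \text{ if }\delta=0,\qquad\lambda=\ln\frac{nd}{\beta\delta}\ \text{ if }\delta>0.$$

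The grid expresses finite precision. For example, after scaling and translation, all finite double precision numbers fit in a grid with $\log^*\Delta=5$. No bounding box is estimated from the data, and query points and bandwidths are arbitrary real numbers. Running times assume exact real arithmetic and exact sampling.

## 3 Our Algorithms

Section 3.1 treats one scale with data independent noise. Section 3.2 uses a data dependent partition to pass to all scales. Two definitions connect them.

**Definition 1.** Let $\Lambda\ge1$. A family $\mathcal F$ of functions $\mathbb R^d\to[0,1]$ is *$\Lambda$-local* if it is closed under translations and each member is $\Lambda$-Lipschitz and at most $1/n$ outside some ball of radius $\Lambda$.

**Definition 2.** A *box mechanism* for $\mathcal F$, with side $W$, parameters $(\epsilon',\delta',\beta')$ and error $E$, takes a multiset $S$ of at most $n$ points in $[0,W]^d$. It is $(\epsilon',\delta')$-DP under insertion, deletion or replacement of a point. With probability at least $1-\beta'$, its output estimates $\sum_{x\in S}f(x)$ within $E$ for all $f\in\mathcal F$.

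### 3.1 Data independent

Consider the family
$$\mathcal G=\{x\mapsto e^{-t\|x-y\|^2}:y\in\mathbb R^d,\ t\in[1,4]\}.$$
Its members are 2-Lipschitz, and it is $\Lambda$-local for $\Lambda=2+\sqrt{\ln n}$. Every Gaussian kernel query has the form $f(2^{-j}x)$ with $f\in\mathcal G$ and $j\in\mathbb Z$.

We first reduce $[1,4]$ to a few values of $t$. Let $m=\lceil\log_3(2n)\rceil$, let $t_0,\dots,t_m$ be the Chebyshev points of $[1,4]$, and let $b_0,\dots,b_m$ be their Lagrange polynomials.

A function that is analytic and bounded by 1 inside the Bernstein ellipse of parameter $\rho$ has interpolation error at most $4\rho^{-m}/(\rho-1)$. Moreover $\sum_r|b_r(t)|\le\gamma:=1+\frac2\pi\ln(m+1)$ on $[1,4]$ [22, Theorems 8.2 and 15.2]. The ellipse of parameter 3 around $[1,4]$ lies in $\{\operatorname{Re}t\ge0\}$. Hence
$$\Big|e^{-ta}-\sum_rb_r(t)e^{-t_ra}\Big|\le\frac1n\qquad\text{for all }t\in[1,4],\ a\ge0.\tag{2}$$

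Let $W\ge1$, $\epsilon'\in(0,1)$, $\beta'\in(0,1/2]$ and $\delta'\in[0,1/2]$.

**Algorithm 1 (one scale).**

1. Let $\Gamma=(n\sqrt d)^{-1}\mathbb Z^d\cap[-\Lambda-1,W+\Lambda+1]^d$ and $N=|\Gamma|$. Write $\bar x$ for a nearest point of $\Gamma$ to $x$.
2. Let $D=\lceil2n^2\ln(6(m+1)N^2/\beta')\rceil$. For each $r$, draw independent $\omega_{r,1},\dots,\omega_{r,D}\sim\mathcal N(0,2t_rI)$. Define the unit vectors
$$\phi_r(x)=D^{-1/2}\big(\cos\langle\omega_{r,k},x\rangle,\sin\langle\omega_{r,k},x\rangle\big)_{k\le D},\qquad\phi(x)=\frac{(\phi_0(x),\dots,\phi_m(x))}{\sqrt{m+1}}.$$
3. Let $G$ be a standard Gaussian vector. If $\delta'>0$, set $s=2\sqrt{2\ln(1.25/\delta')}/\epsilon'$ and $\xi=sG$.
4. If $\delta'=0$, set $q=\beta'/(6N)$, $s=2\sqrt{2\ln(1/q)}/\epsilon'$ and $\mu=4\ln(1/q)/\epsilon'$. Draw independent integers $U_x$ with $\Pr[U_x=u]\propto q^{|u|}$, and set $\xi=sG+\mu\sum_{x\in\Gamma}U_x\phi(x)$.
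5. Release the frequencies and $V=(V_0,\dots,V_m)=\sum_{x\in S}\phi(\bar x)+\xi$.

The estimate for $(y,t)$ is $\sqrt{m+1}\sum_rb_r(t)\langle V_r,\phi_r(\bar y)\rangle$ if $y\in[-\Lambda,W+\Lambda]^d$, and zero otherwise.

#### 3.1.1 Differential privacy

**Theorem 1.** Algorithm 1 is $(\epsilon',\delta')$-DP under insertion, deletion or replacement of a point.

*Proof.* Fix the frequencies. The sum in step 5 has Euclidean sensitivity at most 2, so the case $\delta'>0$ is the Gaussian mechanism.

Let $\delta'=0$, let $\pi$ be the density of $\xi$, and fix $a=\pm\phi(x)$ with $x\in\Gamma$. Shifting $U_x$ by one shows that $\pi(z+\mu a)\le\pi(z)/q$ for all $z$. The function
$$\psi(w)=\ln\pi(z+wa)+\frac{w^2}{2s^2}$$
is the logarithm of a mixture of exponentials of affine functions of $w$, so it is convex. Since $\mu\ge1$,
$$\ln\frac{\pi(z+a)}{\pi(z)}\le\psi(1)-\psi(0)\le\frac{\psi(\mu)-\psi(0)}\mu\le\frac{\ln(1/q)}\mu+\frac\mu{2s^2}=\frac{\epsilon'}2.$$
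An insertion or deletion is one such shift, and a replacement is two. ∎

#### 3.1.2 Utility-privacy trade-off

**Theorem 2.** Let $L=\ln(ndW/\beta')$ if $\delta'=0$, and $L=\ln(ndW/(\beta'\delta'))$ otherwise. Algorithm 1 is a box mechanism for $\mathcal G$ with error $O(dL^2/\epsilon')$ if $\delta'=0$, and $O(\sqrt dL^2/\epsilon')$ if $\delta'>0$.

*Proof.* If $y\notin[-\Lambda,W+\Lambda]^d$, the true sum is at most 1. For other $y$, the error has three parts.

- *Rounding and interpolation.* Rounding moves a point by at most $1/(2n)$. By the Lipschitz bound and (2), these steps change the sum by at most 3.
- *Random features.* The product $\langle\phi_r(x),\phi_r(y)\rangle$ averages $D$ independent variables in $[-1,1]$ with mean $e^{-t_r\|x-y\|^2}$. By Hoeffding's inequality, with probability at least $1-\beta'/3$ it is within $1/n$ of this mean for all $r$ and all $x,y\in\Gamma$. This contributes at most $\gamma$.
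- *Noise.* When $\delta'=0$, all $U_x$ vanish with probability at least $1-2Nq=1-\beta'/3$. With probability at least $1-\beta'/3$, we have $|\langle G_r,\phi_r(y)\rangle|\le\sqrt{2\ln(6(m+1)N/\beta')}=O(\sqrt{dL})$ for all $r$ and all $y\in\Gamma$. This contributes $O(\gamma\sqrt{m+1}\,s\sqrt{dL})$.

Finally, $\gamma\sqrt{m+1}=O(L)$. The scale $s$ is $O(\sqrt{dL}/\epsilon')$ if $\delta'=0$, and $O(\sqrt L/\epsilon')$ otherwise. ∎

#### 3.1.3 Implicit sampling

The grid $\Gamma$ is never listed. The number of nonzero $U_x$ is binomial with mean below 1. We draw this number, choose that many distinct grid points uniformly, and draw their values conditioned on being nonzero. Algorithm 1 therefore runs in expected time $\mathrm{poly}(n,d,L)$.

### 3.2 Data dependent algorithm

Let $\mathcal F$ be any $\Lambda$-local family. We now answer all queries $g(x)=f(2^{-j}x)$ with $f\in\mathcal F$ and $j\in\mathbb Z$.

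**Ordering the bins.** Draw a public uniform shift $u\in\mathcal X$, and translate all records and queries by $u$. The records now lie in $\mathcal Y=\{0,\dots,2\Delta-1\}^d$. For $i\in\mathbb Z$, the *level $i$ cell* of $x$ is
$$C_i(x)=\{x'\in\mathcal Y:\lfloor x'/2^i\rfloor=\lfloor x/2^i\rfloor\},$$
with floors taken coordinatewise. It equals $\{x\}$ for $i\le0$ and $\mathcal Y$ for $i>B$.

Order $\mathcal Y$ by interleaving the bits of the coordinates, most significant first. This Morton order lists the leaves of the KD-tree that halves the axes in turn, and every cell is an interval in it.

Give record $p_r$ the *key* $(p_r,r)$ in $\mathcal U=\mathcal Y\times\{1,\dots,n\}$, ordered lexicographically. The $n$ keys are distinct. We identify a cell $C$ with the interval $C\times\{1,\dots,n\}$.

**Keeping the tree shallow.** We split at approximate medians of the keys, so the depth does not depend on $\Delta$. Set
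$$H=\lceil\log_{4/3}n\rceil,\qquad\ell=\lceil\log_2(4n^2\sqrt d\,\Lambda/\beta)\rceil,\qquad\tau=72A/\epsilon,$$
where $A$ comes from Fact 1 with $\delta_1=\delta/(4H)$ and $\beta_1=\beta/(4n^3)$. If $n\le\tau$, the error bounds below are trivial, so assume $n>\tau$.

Let $n_0=n$ and $n_{k+1}=n_k-\lfloor n_k/3\rfloor$, and let $h$ be the first index with $n_h\le\tau$. For $k<h$ we have $n_{k+1}\le3n_k/4$. Thus $h\le H$ and $2^h\le n^3$.

**Algorithm 2 (adaptive binning).** Each node $v$ has an interval $I_v\subseteq\mathcal U$, and the root has $\mathcal U$. For $k=0,\dots,h-1$, process each node $v$ of depth $k$ as follows.

1. Sort the keys in $I_v$ and append $n_k$ copies of $\max I_v$. Keep the entries in positions $\lfloor n_k/3\rfloor+1,\dots,n_{k+1}$.
2. Run the interior point solver on these entries with parameters $\epsilon_k=3A/n_k$, $\delta/(4H)$ and $\beta/(4n^3)$. Clip its output to $I_v$ to obtain the *splitter* $z_v$. Let $c_v\in\mathcal Y$ be the first component of $z_v$.
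3. Create children with intervals $\{z\in I_v:z\le z_v\}$ and $\{z\in I_v:z>z_v\}$, omitting an empty interval.

Finally, release the number of keys in each non-root node with independent $\mathrm{Lap}(6H/\epsilon)$ noise. The root count is $n$.

Step 1 keeps at least $n_k/3=A/\epsilon_k$ entries, so Fact 1 applies. For an interval $J\subseteq\mathcal U$, let $\hat n(J)$ be the sum of the released counts of the maximal nodes contained in $J$.

**Measuring each record at few scales.** If an interval $J\subseteq I_v$ does not contain $z_v$, it lies inside one child of $v$. Descending from the root gives two consequences.

- An interval with no splitter lies inside one leaf.
- If a cell $C$ contains a splitter, the descent stops at a node $v$ with $z_v\in C\subseteq I_v$. We call $c_v$ the *anchor* of $C$.

Let $C$ be a cell of level $j+\ell$ with anchor $c$. The *core* of the pair $(j,C)$ is $C_{j-\ell}(c)$, and its *ring* is $C\setminus C_{j-\ell}(c)$. The pair is *active* if its ring contains a splitter.

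A query at scale $2^j$ is almost constant on the core, so only the ring needs a detailed measurement. Because cells are nested, for any fixed $c,x\in\mathcal Y$,
$$\#\{j\in\mathbb Z:x\in C_{j+\ell}(c)\setminus C_{j-\ell}(c)\}\le2\ell.\tag{3}$$
Applying (3) to all pairs of splitters shows that there are at most $2\ell n^6$ active pairs.

**Algorithm 3 (all scales).**

1. Run Algorithm 2.
2. For each active pair $(j,C)$, scale $C$ by $2^{-j}$ and translate it into $[0,2^\ell]^d$. Run the box mechanism on the images of the records in the ring, with
$$W=2^\ell,\qquad\epsilon'=\frac\epsilon{12\ell H},\qquad\delta'=\frac\delta{8\ell H},\qquad\beta'=\frac\beta{8\ell n^6}.\tag{4}$$
3. Release the shift, the tree, its noisy counts and all box outputs. We call this the *summary*.

To answer $g=f(2^{-j}\cdot)$, consider the cells $C$ of level $j+\ell$. If $C$ has no splitter, put $e_C=0$. If $C$ has anchor $c$, put
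$$e_C=\hat n\big(C_{j-\ell}(c)\big)\,g(c)+R_C.$$
Here $R_C$ is the box estimate of the sum of $g$ over the ring if $(j,C)$ is active, and zero otherwise. The answer is
$$\hat g=\max\big(0,\max_Ce_C\big).$$

Taking a maximum matters in high dimensions. A query can meet $2^d$ cells, and adding their estimates would add their errors. The random shift ensures that only one of these cells holds records close to the query.

#### 3.2.1 Differential privacy

**Theorem 3.** Algorithm 3 is $(\epsilon,\delta)$-DP.

*Proof.* Fix the shift and replace one record. We bound the loss of each stage, conditioned on all earlier outputs.

*Splitters.* At each depth, at most two nodes see a change. In such a node, a key is replaced by another key or exchanged with a padding element. The sorted entries between the old and new positions move by one place. The multiset in any fixed range of positions therefore changes by at most one replacement. The total loss is at most
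$$2\sum_{k<h}\epsilon_k\le\frac{6A}\tau\sum_{a\ge0}(3/4)^a=\frac\epsilon3$$
in the first parameter, and $2H\cdot\delta/(4H)=\delta/2$ in the second.

*Counts.* Their $\ell_1$ sensitivity is at most $2H$, so they cost $\epsilon/3$.

*Rings.* The tree determines the active pairs. Suppose a record lies in the ring of $(j,C)$, and let $v$ be the node that supplies the anchor. Since $C\subseteq I_v$, the node $v$ is one of at most $H$ internal nodes containing the record's key. The pair $(j,C)$ is determined by $(j,v)$, and (3) allows at most $2\ell$ values of $j$ for each $v$.

The old and new records together thus affect at most $4\ell H$ box mechanisms. By (4), these cost $(\epsilon/3,\delta/2)$. Composition completes the proof. ∎

#### 3.2.2 Utility-privacy trade-off

**Lemma 4.** With probability at least $1-3\beta/4$, the following hold.

(a) For all records $p,p'$ and all $i\in\mathbb Z$, if $\|p-p'\|_1\le2^i\beta/(2n^2)$, then $C_i(p)=C_i(p')$.

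(b) Every leaf, and hence every interval without a splitter, contains at most $\tau$ keys.

(c) For every interval $J$, the estimate $\hat n(J)$ has error at most $\eta=2\tau+(12H^2/\epsilon)\ln(8n^3/\beta)$.

*Proof.* (a) Fix $p\ne p'$ and take the least $i$ satisfying the inequality. Then $i\ge1$, and it suffices to treat this $i$. If $i>B$, there is only one cell. Otherwise the shift is uniform modulo $2^i$ in every coordinate. The records are then separated with probability at most $\|p-p'\|_1/2^i\le\beta/(2n^2)$. A union bound over pairs gives failure probability at most $\beta/4$.

(b) All interior point calls succeed with probability at least $1-\beta/4$. On this event, suppose a node of depth $k$ has at most $n_k$ keys. Since the keys are distinct, those sent left occupy positions at most $n_{k+1}$. Those sent right occupy positions beyond $\lfloor n_k/3\rfloor$. Each child therefore has at most $n_{k+1}$ keys. By induction, every leaf has at most $n_h\le\tau$.

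(c) There are at most $2n^3$ nodes. With probability at least $1-\beta/4$, every count has error at most $(6H/\epsilon)\ln(8n^3/\beta)$. An interval contains at most two maximal nodes at each depth. The part they do not cover lies in at most two leaves, to which (b) applies. ∎

**Theorem 5 (from one scale to all scales).** Let $\mathcal F$ be $\Lambda$-local, and suppose it has a box mechanism with parameters (4) and error $E$. For every $P\in\mathcal X^n$, with probability at least $1-\beta$, the answers of Algorithm 3 satisfy
$$\Big|\hat g-\sum_{r=1}^ng(p_r)\Big|\le E+O\Big(\frac{A+\log^3(n/\beta)}\epsilon\Big)$$
simultaneously for all $g=f(2^{-j}\cdot)$ with $f\in\mathcal F$ and $j\in\mathbb Z$.

*Proof.* All box mechanisms succeed with probability at least $1-2\ell n^6\beta'=1-\beta/4$. Assume this event and the event of Lemma 4.

Fix $g$. For each cell $C$ of level $j+\ell$, let $T_C$ be the sum of $g$ over the records in $C$. If $C$ has no splitter, then $|e_C-T_C|\le\tau$. Otherwise the error has three parts.

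- *Moving the core to its anchor.* The core has diameter at most $\sqrt d\,2^{j-\ell}$, and $g$ is $\Lambda2^{-j}$-Lipschitz. So $g$ varies by at most $1/n$ on the core. This contributes at most 1.
- *Counting the core.* The core is an interval and $g(c)\le1$. This contributes at most $\eta$.
- *Estimating the ring.* An active ring contributes at most $E$. An inactive ring consists of at most two intervals without splitters, and contributes at most $2\tau$.

Thus $|e_C-T_C|\le E+2\tau+\eta+1$ for every $C$. Since $T_C\ge0$, the same bound holds for $|\hat g-\max_CT_C|$.

It remains to compare the maximum with the full sum. The records with $g(p)>1/n$ lie in a ball of radius $\Lambda2^j$. Any two of them have $\ell_1$ distance at most
$$2\sqrt d\,\Lambda2^j\le2^{j+\ell}\beta/(2n^2).$$
By Lemma 4(a), they all lie in one cell of level $j+\ell$. The other records contribute at most 1 in total. Hence $0\le\sum_rg(p_r)-\max_CT_C\le1$, and the error is at most $E+2\tau+\eta+2$. ∎

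#### 3.2.3 Synthetic data for all bandwidths

**Theorem 6 (main result).** In the setting of Section 2, there is an $(\epsilon,\delta)$-DP algorithm that outputs a weighted dataset $Q$ on $\mathcal X$ such that, with probability at least $1-\beta$, $\mathrm{Err}(P,Q)$ satisfies the bound (1).

The algorithm first builds a summary that answers every Gaussian density query within the same bound. Building it takes expected time $\mathrm{poly}(n,d,\log\Delta,\lambda)$, apart from at most $n^3$ interior point calls, and each query takes polynomial time. Computing $Q$ from the summary takes time $(nd/\beta)^{O(d)}\mathrm{poly}(\log\Delta,\lambda)$.

*Proof.* Run Algorithm 3 for the family $\mathcal G$, with Algorithm 1 as the box mechanism. Privacy follows from Theorems 1 and 3.

With the parameters (4), each of $\ell$, $H$ and $L$ is $O(\lambda)$. Theorem 2 gives $E=O(d\lambda^4/\epsilon)$ if $\delta=0$, and $E=O(\sqrt d\,\lambda^4/\epsilon)$ otherwise.

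We have $|\mathcal U|=n(2\Delta)^d$. If $\delta=0$, then $A=O(d\log\Delta+\lambda)$. If $\delta>0$, we may assume $\log^*\Delta\le n$, since (1) is otherwise trivial. Then $\log^*|\mathcal U|\le\log^*\Delta+O(\lambda)$, so $A=O(\lambda^2\log^*\Delta+\lambda^3)$.

Dividing the bound of Theorem 5 by $n$ proves the claim for the summary. There are polynomially many nodes and active pairs, and a query examines at most $n^3$ anchored cells. Together with Section 3.1.3, this gives the running times.

Appendix A computes $Q$ by post-processing. If the summary has normalized error $\alpha_0$, it achieves $\mathrm{Err}(P,Q)=O(\alpha_0+\tau/n)$, which is again within (1). ∎

**Remark.** For $\delta>0$ and one query fixed in advance, the noise bound in Theorem 2 needs no union bound over $\Gamma$. The same summary then has error $O((\lambda^4+\lambda^2\log^*\Delta)/(\epsilon n))$, which is only polylogarithmic in $d$.

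## 4 Lower bounds

The following bounds apply to arbitrary estimates, whether or not they come from a dataset.

**Theorem 7.** There is an absolute constant $c>0$ with the following property. Let $\epsilon\le1/10$. Suppose an $(\epsilon,\delta)$-DP algorithm, on every $P\in\mathcal X^n$, estimates $\mathrm{KD}^\sigma_P(y)$ within $\alpha$ for all $y$ and $\sigma$ with probability at least $0.99$.

(a) If $\delta=0$, then $\alpha\ge c\min\{1,d\log\Delta/(\epsilon n)\}$. This holds even if accuracy is required only for $\sigma=1$.

(b) If $\delta\le1/(100n^2)$, then $\alpha\ge c\min\{1,(\sqrt d+\log^*\Delta)/(\epsilon n)\}$.

Appendix B gives the proof. Part (a) is a standard packing argument. In part (b), one bandwidth reveals the mean of the data, which forces the term $\sqrt d$. Varying the bandwidth reveals an interior point among the scales of the records, which forces the term $\log^*\Delta$.

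## 5 Conclusions and Future work

For data of finite precision, one private synthetic dataset can serve every kernel in $\mathcal K$ at a nearly optimal rate. Under approximate privacy, the range of scales costs only an additive $\tilde O(\log^*\Delta)/(\epsilon n)$. The reduction applies to any local family, so improved single scale mechanisms carry over to all scales.

The results are theoretical, and we have not optimized constants or powers of $\lambda$. The exact logarithmic factors remain open. The summary is efficient in every dimension, but our conversion to a dataset is polynomial only for fixed $d$. Kernels with a separately chosen bandwidth in each direction are not covered.

## References

1. E. Kreačić, N. Nouri, V. Potluru, T. Balch, M. Veloso. Differentially private synthetic data using KD-trees. UAI 2023.
2. R. Hall, A. Rinaldo, L. Wasserman. Differential privacy for functions and functional data. JMLR, 2013.
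3. M. Balog, I. Tolstikhin, B. Schölkopf. Differentially private database release via kernel mean embeddings. ICML 2018.
4. F. Harder, K. Adamczewski, M. Park. DP-MERF. AISTATS 2021.
5. T. Wagner, Y. Naamad, N. Mishra. Fast private kernel density estimation via locality sensitive quantization. ICML 2023.
6. A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR 2024.
7. S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.
8. R. Ding, Y. He, Y. Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196.
9. J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
10. Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
11. C. Dwork, M. Naor, O. Reingold, G. Rothblum. Pure differential privacy for rectangle queries via private partitions. ASIACRYPT 2015.
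12. Z. Huang, K. Yi. Approximate range counting under differential privacy. SoCG 2021.
13. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015; arXiv:1504.07553.
14. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
15. G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. ICDE 2012.
16. T. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.
17. P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC 1998.
18. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.
19. G. Cormode, C. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. ICDT 2012.
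20. I. Schoenberg. Metric spaces and completely monotone functions. Ann. of Math., 1938.
21. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
22. L. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
23. M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.

## A From the summary to a synthetic dataset

We work in shifted coordinates, on the event used in Theorem 5, and undo the shift at the end. Let $Z$ be the set of splitter locations $c_v$. Put
$$\rho(y)=\operatorname{dist}(y,Z),\qquad M=\frac{16n^2d}\beta,\qquad\theta=\frac1{(M+1)(n^2+1)}.$$
A Gaussian $g(x)=e^{-\|x-y\|^2/(2\sigma^2)}$ is $1/\sigma$-Lipschitz, and is at most $1/n$ when $\|x-y\|\ge n\sigma$.

**Lemma 8.** For every $y\in\mathbb R^d$, the open ball of radius $\rho(y)/M$ around $y$ contains at most $\tau$ records.

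*Proof.* Write $\rho=\rho(y)$ and assume the ball contains a record. Let $i$ be the least integer with $2^i\ge\rho/(4\sqrt d)$. Two records in the ball have $\ell_1$ distance at most $2\sqrt d\rho/M\le2^i\beta/(2n^2)$. By Lemma 4(a), all records in the ball share one level $i$ cell.

This cell has diameter below $\rho/2$, so its points are within $\rho/2+\rho/M<\rho$ of $y$. It therefore has no splitter, and Lemma 4(b) applies. ∎

**Candidate points.** For each $c\in Z$ and each integer $i\ge0$ with $2^i\le2\Delta\sqrt d$, let $w_i=\max(1,\lfloor\theta2^i/\sqrt d\rfloor)$. Take the points of $c+w_i\mathbb Z^d$ within distance $2^{i+2}$ of $c$, and clip them coordinatewise to $\mathcal X+u$. Let $Y$ be the union of these sets. Since $w_i\ge\theta2^i/(2\sqrt d)$, we have $|Y|\le(nd/\beta)^{O(d)}\log\Delta$.

**Lemma 9.** Some dataset $P'$ on $Y$ satisfies $\mathrm{Err}(P,P')\le(\tau+1)/n$.

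*Proof.* We first find, for each record $p$, a candidate $p'$ with $\|p-p'\|\le\theta\rho(p)$. If $\rho(p)=0$, take $p'=p$. Otherwise choose $i\ge0$ with $2^i\le\rho(p)<2^{i+1}$, and round $p$ to the lattice $c+w_i\mathbb Z^d$ around its nearest $c\in Z$. If $w_i=1$, the point does not move. If $w_i>1$, it moves by at most $\theta2^i/2$. Clipping cannot increase the distance to $p$. Let $P'$ consist of these candidates.

Fix a Gaussian $g$ with center $y$ and bandwidth $\sigma$. Suppose $|g(p)-g(p')|>1/n$. The Lipschitz bound gives $\sigma<n\theta\rho(p)$. Also, one of $p,p'$ is within $n\sigma$ of $y$. Hence
$$\|p-y\|\le n\sigma+\theta\rho(p)<\frac{\rho(p)}{M+1}.$$
It follows that $\rho(y)\ge\rho(p)-\|p-y\|>M\|p-y\|$. By Lemma 8, there are at most $\tau$ such records. The remaining records change the sum of $g$ by at most 1. ∎

**Test functions.** Take the bandwidths $\sigma'=(1+1/n)^k/(3n)$ for $k\ge0$, up to the first that exceeds $n\Delta\sqrt d$. For each of them and each $x_0\in Y$, take all centers in $x_0+(\sigma'/(n\sqrt d))\mathbb Z^d$ within distance $2n\sigma'$ of $x_0$. Let $T$ be the resulting set of Gaussians. Then $|T|\le(nd/\beta)^{O(d)}\log^2\Delta$.

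**Lemma 10.** For every Gaussian $g$ there are $g'\in T$ and $a\in[0,1]$ with $|g-ag'|\le2/n$ on $Y$.

*Proof.* Let $g$ have center $y$ and bandwidth $\sigma$. If no candidate is within $n\sigma$ of $y$, take $a=0$. Otherwise let $x_0$ be such a candidate.

- If $\sigma<1/(3n)$, center $g'$ at $x_0$ with the smallest test bandwidth, and take $a=g(x_0)$. The two functions agree at $x_0$. Both are at most $1/n$ at every other integer point.
- If $\sigma>n\Delta\sqrt d$, center $g'$ at $x_0$ with the largest test bandwidth, and take $a=g(x_0)$. Both functions vary by at most $1/n$ on $Y$.
- Otherwise round $\sigma$ up to a test bandwidth, round $y$ to the corresponding lattice around $x_0$, and take $a=1$. The first rounding costs at most $1/n$, because $|\partial g/\partial\ln\sigma|\le2/e$. The second costs at most $1/(2n)$. ∎

**The linear program.** Choose a probability measure $Q$ on $Y$ that minimizes
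$$\max_{g\in T}\Big|\int g\,dQ-\frac{\hat g}n\Big|.$$
This uses only the summary. If the summary has normalized error $\alpha_0$, then $P'$ attains a value of at most $\alpha_1=\alpha_0+(\tau+1)/n$.

So $Q$ and $P'$ differ by at most $2\alpha_1$ on $T$. By Lemma 10, they differ by at most $2\alpha_1+4/n$ on every Gaussian. Lemma 9 gives $\mathrm{Err}(P,Q)\le3\alpha_1+4/n$.

Rounding the coefficients of the program to multiples of $1/n$ adds $O(1/n)$ to the error. The program can then be solved in time polynomial in $|Y|$, $|T|$ and $\log n$. This completes the proof of Theorem 6. ∎

## B Proof of Theorem 7

**Part (a).** Let $k=\min(n,\lfloor0.9\,d\ln\Delta/\epsilon\rfloor)$. For $x\in\mathcal X$, let $P_x$ consist of $k$ copies of $x$ and $n-k$ copies of the origin. For $x\ne x'$, the densities of $P_x$ and $P_{x'}$ with $\sigma=1$ differ at $x$ by at least $(1-e^{-1/2})k/n>k/(3n)$.

If $\alpha\le k/(6n)$, the sets of accurate outputs for different $x$ are disjoint. Group privacy with respect to $P_0$ gives $1\ge0.99\,\Delta^de^{-\epsilon k}\ge0.99\cdot2^{0.1}$, a contradiction. Hence $\alpha>k/(6n)$. ∎

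For part (b), we first treat constant privacy parameters.

**Lemma 11.** Suppose a $(1/10,1/(50m^2))$-DP algorithm on $m$ records estimates all Gaussian densities within $10^{-4}$ with probability at least $0.99$. Then $m\ge2$, $m=\Omega(\log^*\Delta)$ and $m\ge\sqrt d/2$.

*Proof. One record.* If $m=1$, two different inputs have disjoint sets of accurate outputs. Privacy would give $0.99\le0.01e^{0.1}+0.02$, which is false.

*Scales.* Let $J=\lfloor(B-1)/4\rfloor$. Encode $a\in\{0,\dots,J\}$ as the record $(16^a,0,\dots,0)$. Consider the query at the origin with bandwidth $4\cdot16^b$. Its value on this record is at least $e^{-1/32}$ if $a\le b$, and at most $e^{-8}$ if $a>b$.

When all estimates are accurate, the least $b\in\{0,\dots,J\}$ whose estimate reaches $1/2$ is an interior point of the exponents. Fact 2 gives $m=\Omega(\log^*(J+1))$. Since $\log^*(J+1)\ge\log^*\Delta-O(1)$ and $m\ge2$, we obtain $m=\Omega(\log^*\Delta)$.

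*Dimension.* Take records $x_i\in\{0,1\}^d$. Put $\xi_i=2x_i-\mathbf1$, and let $\bar\xi$ be the mean of the $\xi_i$. For $v\in\{\pm1\}^d$, the kernel with center $y_v=(\mathbf1+v/10)/2$ and $\sigma^2=d/4$ has value $\exp(-0.505+\langle\xi_i,v\rangle/(10d))$ at $x_i$. Therefore
$$5e^{0.505}\big(\mathrm{KD}^\sigma_P(y_v)-\mathrm{KD}^\sigma_P(y_{-v})\big)=\frac1m\sum_i10\sinh\frac{\langle\xi_i,v\rangle}{10d}.$$
The right side is within $0.002$ of $\langle\bar\xi,v\rangle/d$. Accurate outputs thus estimate every $\langle\bar\xi,v\rangle/d$ within $0.004$.

Choose $w\in[-1,1]^d$ so that the numbers $\langle w,v\rangle/d$ fit these estimates with the smallest maximum error. With probability at least $0.99$, we get $\|w-\bar\xi\|_1\le0.008d$. Hence $\mathbb E\|w-\bar\xi\|_1\le0.03d$.

We finish with the fingerprinting argument of [23]. Draw $\pi$ uniformly from $[-1,1]^d$. Given $\pi$, draw independent signs $\xi_{ij}$ with means $\pi_j$. Write $G_j(\pi)=\mathbb E[w_j\mid\pi]$. Differentiating the likelihood and then integrating by parts gives
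$$\mathbb E\Big[w_j\sum_i(\xi_{ij}-\pi_j)\Big]=\mathbb E\big[(1-\pi_j^2)\,\partial_jG_j(\pi)\big]=2\,\mathbb E[\pi_jw_j]\ge\frac23-2\,\mathbb E|w_j-\bar\xi_j|.$$
Summing over $j$ yields $\sum_i\mathbb E\langle w,\xi_i-\pi\rangle\ge0.6d$.

Let $w'$ be the output when record $i$ is resampled. Given $\pi$, it is independent of $\xi_i$, so $\mathbb E\langle w',\xi_i-\pi\rangle^2\le d$. Since $\langle w,\xi_i-\pi\rangle\le2d$, privacy applied to its positive part gives
$$\mathbb E\langle w,\xi_i-\pi\rangle\le e^{0.1}\sqrt d+\frac{2d}{50m^2}.$$
Thus $0.6d\le1.11\,m\sqrt d+0.04d$, and $m\ge\sqrt d/2$. ∎

**Part (b).** By Lemma 11, there is an integer $m_0\ge1$ with $m_0=\Omega(\sqrt d+\log^*\Delta)$ such that no algorithm as in that lemma exists for any $m\le m_0$. Set
$$k=\min(n,\lfloor1/(10\epsilon)\rfloor),\qquad m=\min(m_0,\lfloor n/k\rfloor).$$

Given $m$ records, repeat each $k$ times, pad to size $n$ with the origin, and run the assumed algorithm. Subtract the known contribution of the padding and multiply by $n/(km)$. This estimates all densities of the $m$ records within $\alpha n/(km)$.

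By group privacy, the procedure is $(1/10,ke^{0.1}\delta)$-DP. Since $km\le n$, we have $ke^{0.1}\delta\le1/(50m^2)$. The choice of $m_0$ now forces
$$\alpha>10^{-4}\,\frac{km}n\ge10^{-4}\min\Big\{\frac{km_0}n,\frac12\Big\}=\Omega\Big(\min\Big\{1,\frac{\sqrt d+\log^*\Delta}{\epsilon n}\Big\}\Big).\qquad∎$$
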